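# A Sensitivity Criterion for Tolerant Algorithms with Comparisons and Planar Sidedness Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an algorithm sees its input only through a primitive test, that each test is wrong independently with probability at most $p$, and that asking again returns the same answer. Klein, Penninger, Sohler and Woodruff asked whether a task can then be solved with probability $1-f(p)$, where $f(p)\to0$ as $p\to0$, and gave several examples. We settle this question for two primitives: comparisons of $n$ keys, possibly with a known partial order, and sidedness tests on $n$ pseudolines in general position with known slope order. We treat all problems that have a unique answer on every such input. The *sensitivity* $s$ of a problem is the largest number of tests, on one input, whose reversal alone gives a legal input with another answer. We show that

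- the optimal failure probability lies between $\min\{1,sp\}/16$ and $O(s^{20}p)$, so tolerant algorithms exist exactly when $s$ is bounded independently of $n$,
- for comparisons and constant $p$, failure probability $O(s^6p)$ is reached with $O(n\log n)$ comparisons, made by a preprocessing step that does not depend on the problem,
- with reliable tests, $O(n\log(s+1))$ comparisons, or an expected $O(s^{14}n\log^3n)$ sidedness tests, always suffice. Among these problems, only those of near-linear query complexity can therefore be tolerant.

## 1 Introduction

Sorting algorithms reach their data through comparisons, and many geometric algorithms reach theirs by asking on which side of a line a vertex lies. We consider an oracle for such queries whose errors are *persistent*. Every possible query is answered once and for all, and each answer is wrong, independently of the others, with some probability at most $p\le1/2$. Repetition is useless. Errors can only be corrected by using the fact that the true answers are consistent with each other.

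Klein, Penninger, Sohler and Woodruff [16] proposed to study general computational tasks in this model. They showed how to find a maximum, search a sorted list and solve a planar linear program with failure probability at most $f(p)$. Here $f$ does not depend on the input size and tends to $0$ with $p$. We call a family of problems with this property *tolerant*. Exact sorting is not tolerant. They also raised two general questions: what can be achieved from all the answers, and what can be achieved from a small part of them?

Each algorithm in [16] is designed for its own problem. We ask what these problems have in common. One obstacle to tolerance is easy to see. If an input has many neighbors that differ from it in a single query and have another answer, then a few errors conceal which input we have. We prove that, for comparisons and for planar sidedness tests, this is the only obstacle.

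This is not a formal consequence of the model. The oracle makes many errors, and they may imitate an input that is many steps away from the true one, whereas the criterion only inspects single steps. For some other simple geometric primitives the criterion is false; see the end of Section 2.

**Previous work.** Braverman and Mossel [3] introduced the model for sorting. Geissmann, Leucci, Liu and Penna [11, 12] developed a series of sorting algorithms, which now reach the optimal maximum dislocation $O(\log n)$ in $O(n\log n)$ time for small constant $p$. Feige et al. [8] study comparisons, and Eppstein, Goodrich and Sridhar [7] geometric primitives, when a repeated query errs independently. There every problem can be solved by repetition. We know of no earlier characterization of the tolerant problems for either of our primitives.

For Boolean functions, sensitivity is polynomially related to degree, certificate size and decision tree depth, by work of Nisan [17], Nisan and Szegedy [18], and Huang [13]. Dafni et al. [5] extend this theory to permutations, counting arbitrary transpositions as single changes. In that measure the maximum has sensitivity $n-1$; in ours it has sensitivity $1$. García-Marco and Knauer [10] study the induced-subgraph form of Huang's theorem in Coxeter groups.

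**Our results.** The *table* of an input is the vector of true answers to all queries. A *problem* is a function $\varphi$ defined on all tables of a set $\mathcal T$ of one of the following two kinds.

- *Comparisons.* There are $n$ distinct keys, and $\mathcal T$ consists of all their orders that extend a known partial order. The partial order may be empty.
- *Sidedness tests.* There are $n$ pseudolines, that is, graphs of continuous functions of which any two meet exactly once, in a crossing, and no three have a common point. They are numbered from top to bottom at the far left; for straight lines this is the order of slopes. We call them lines for short, and write $ij$ for the vertex where $i$ and $j$ cross. For $i<j<k$, the query $\{i,j,k\}$ asks whether $ik$ lies above $j$. The set $\mathcal T$ consists of the tables of all such arrangements.

For a set $D$ of queries, let $x\oplus D$ be the table $x$ with the entries in $D$ reversed. The *sensitivity* of $\varphi$ is
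$$s=\max_{x\in\mathcal T}\ \bigl|\{q:\ x\oplus\{q\}\in\mathcal T\ \text{ and }\ \varphi(x\oplus\{q\})\ne\varphi(x)\}\bigr| .$$
Reversing one entry means swapping two keys of consecutive ranks, or flipping a triangular face. We assume throughout that $\varphi$ is not constant, so that $s\ge1$. All hidden constants are absolute.

**Theorem 1.1.** *For a problem of either kind, the least worst-case failure probability of an algorithm is at least $\min\{1,sp\}/16$. It is $O(s^6p)$ for comparisons and $O(s^{20}p)$ for sidedness tests. Hence a family of such problems is tolerant if and only if its sensitivity is bounded, and in that case one can take $f(p)=O(p)$.*

Section 2 proves the lower bound, and a packing lemma on which all the upper bounds rest. Section 3 treats comparisons. We show that on every input the answer is certified by the comparisons that involve at most $s^6$ special keys, and we give a fast algorithm that gets these comparisons right. Section 4 treats sidedness tests. Section 5 shows that tolerant problems need only a near-linear number of reliable queries. Maximum finding, searching and planar linear programming all have $s\le2$.

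The planar result has two limitations. Its tolerant algorithm reads all answers, and we claim no bound on its running time. It applies to straight lines, but sensitivity must be measured on an extension of the problem to pseudolines. We do not characterize problems that are defined for straight lines only.

## 2 Sensitivity

The *sites* of a comparison are its two keys. The sites of a sidedness test $\{i,j,k\}$ are the vertices $ij$, $ik$ and $jk$. The sites of a set of queries are the sites of its members.

A nonempty set $D$ of queries is a *move* at $x\in\mathcal T$ if $x\oplus D\in\mathcal T$. Its *size* is $|D|$. It is *sensitive* if $\varphi(x\oplus D)\ne\varphi(x)$. Joining two queries whenever they share a site divides a move into *components*. A move with one component is *connected*. A *path* is a sequence of tables in $\mathcal T$ in which consecutive tables differ in one entry. Its sites are those of all entries that it changes.

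**Lemma 2.1.** *Let $x\in\mathcal T$, and let $D_1,\dots,D_m$ be sets of queries with pairwise disjoint sites. Then $x\oplus(D_1\cup\dots\cup D_m)\in\mathcal T$ if and only if $x\oplus D_j\in\mathcal T$ for all $j$.*

**Proof:** A comparison table is legal if and only if it respects each known relation and has no cyclic triple. A sidedness table is legal if and only if, for all $i<j<k<l$, the sequence of its entries at $ijk,\ ijl,\ ikl,\ jkl$ changes value at most once [9]. Within each of these constraints, any two queries share a site. So each constraint is affected by at most one $D_j$. ∎

In particular, any selection of the components of a move can be applied without the others.

We use two facts on a Boolean function $g$ with sensitivity $s(g)$ and real polynomial degree $\deg g$. Huang [13] proved that $\deg g\le s(g)^2$. Tal [19], improving a constant of [18], proved that block sensitivity, and hence $s(g)$, is at most $(\deg g)^2$. The point of the next lemma is that it does not depend on the lengths of the paths.

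**Lemma 2.2.** *Suppose that $m$ paths with pairwise disjoint sites start at $x$, and that each ends at a table whose value differs from $\varphi(x)$. Then $m\le s^4$.*

**Proof:** Let path $j$ have $\ell_j$ steps. For a point $a$ of the grid $\prod_j\{0,\dots,\ell_j\}$, let $x(a)$ arise from $x$ by performing the first $a_j$ steps of path $j$, for every $j$. This table is legal by Lemma 2.1. Put $G(a)=1$ if $\varphi(x(a))\neq\varphi(x)$, and $G(a)=0$ otherwise. On the corners of the grid we obtain the Boolean function
$$g(z)=G(z_1\ell_1,\dots,z_m\ell_m),\qquad z\in\{0,1\}^m .$$

The coefficient of $\prod_{j\in J}z_j$ in the multilinear polynomial for $g$ is the mixed difference
$$\sum_{S\subseteq J}(-1)^{|J\setminus S|}g(1_S).$$
Telescope in each direction $j\in J$. The coefficient becomes a sum of mixed differences of $G$, one for each $|J|$-dimensional unit cube of the subgrid in which the other coordinates are $0$.

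On a unit cube, steps in different directions reverse different single entries of the table. So the restriction of $G$ to that cube has sensitivity at most $s$, and degree at most $s^2$. If $|J|>s^2$, its mixed difference vanishes. Therefore $\deg g\le s^2$.

Finally, $g$ is $0$ at the origin and $1$ at all $m$ unit vectors. Thus $m\le s(g)\le s^4$. ∎

**Theorem 2.1.** *Every algorithm for $\varphi$ fails on some input with probability at least $\min\{1,sp\}/16$. This holds even if it reads all answers and every error probability is exactly $p$.*

**Proof:** Let $x$ have sensitive entries $q_1,\dots,q_s$. Let $P_0$ be the distribution of the answers on input $x$. Let $P_1$ be their distribution on input $x\oplus\{q_j\}$, for a uniformly random $j$. An algorithm with failure probability $f$ distinguishes $P_0$ from $P_1$ with both errors at most $f$. Hence $2f\ge\mathbf E_{P_0}[\min\{1,L\}]$, where $L=P_1/P_0$.

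Let $N$ count the entries among $q_1,\dots,q_s$ whose answer differs from $x$. Under $P_0$ it is binomial with parameters $s$ and $p$, and
$$L\ \ge\ \frac Ns\cdot\frac{1-p}{p}\ \ge\ \frac N{2sp}.$$
If $sp\le1$, then $N\ge1$ with probability at least $sp/2$, so $2f\ge sp/4$. If $sp>1$, then $N\ge\lfloor sp\rfloor\ge sp/2$ with probability at least $1/2$, so $2f\ge1/8$. ∎

This lower bound holds for any primitive, but its converse does not. Take the $2m$ lines supporting a regular $m$-gon and a very slightly larger concentric copy. Let a query ask on which side of one of these lines an unknown point lies. Deciding whether the point is inside the larger polygon has sensitivity $2$. However, there are $m$ outside points whose tables differ from that of the center in pairwise disjoint sets of two entries. The likelihood ratio of their mixture has variance at most $p^{-2}/m$, so the problem is not tolerant.

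The same calculation excludes arbitrary promises on the input. Allow only one order and the $m$ orders obtained from it by rotating one of $m$ disjoint triples of consecutive keys. No single entry can be reversed legally, yet the first order cannot be told from the others.

## 3 Comparison Problems

*Gap* $i$ lies between positions $i$ and $i+1$ of an order. The *prefix* at gap $i$ is the set of the first $i$ keys. A set $K$ of gaps is a *certificate* for $x\in\mathcal T$ if every legal order that has the same prefixes as $x$ at all gaps of $K$ has the value $\varphi(x)$.

We need the following theorem of Kaiser [14]. Suppose that each member of a finite family is a nonempty union of at most $d$ closed intervals of the real line, and that no $\nu+1$ members are pairwise disjoint. Then some set of at most $(d^2-d+1)\nu$ points meets every member.

**Lemma 3.1.** *Every legal order has a certificate of at most $2s^6$ gaps.*

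**Proof:** Name the keys $1,\dots,n$ by their positions in $x$. A move at $x$ is the set of inverted pairs of another legal order. Consider an inclusion-minimal sensitive move $D$, and put $x'=x\oplus D$.

If $u<v<w$ and the pair $\{u,w\}$ is inverted, then $v$ is inverted with $u$ or with $w$. So the sites of each component of $D$ form an interval. These keys are not inverted with any outside key, and hence occupy the same interval of positions in $x'$.

Each such interval contains two keys that are adjacent in $x'$ and inverted. The known partial order does not relate them, so swapping them gives a legal order. By the minimality of $D$, this order has the value $\varphi(x)\ne\varphi(x')$. Every component thus supplies a sensitive entry of $x'$. It follows that the sites of $D$ form a union of at most $s$ intervals.

Repeating such swaps leads from $x'$ to $x$ along a path that changes only entries of $D$. By Lemma 2.2, at most $s^4$ minimal sensitive moves can have pairwise disjoint sites. Regard the intervals of keys as real intervals with integer endpoints, apply Kaiser's theorem, and round the points down. We obtain a set of at most $s^6$ keys that contains a site of every minimal sensitive move, and therefore of every sensitive move.

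Let $K$ consist of the gaps next to these keys. In an order with the same prefixes at $K$, none of these keys belongs to an inverted pair. Its value must be $\varphi(x)$. ∎

**The algorithm.** We do not know the certificate of the true order. It suffices, however, to compute an order in which any fixed prefix is correct with probability $1-O(p)$. We may assume $p\le1/200$, since otherwise our bounds are trivial.

The *dislocation* of a key is the distance between its position and its true rank. For independent error probabilities at most $1/200$, algorithm RiffleSort of Geissmann et al. [12] runs in $O(n\log n)$ time. With probability $1-O(1/n)$, it returns a sequence in which all dislocations are $O(\log n)$. We refine its output with shrinking windows, as in their algorithm WindowSort [11]. What we need to add is an analysis near one fixed gap. We write $u<_Ev$ for the oracle's answer.

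```
Prepare
1. If n ≥ 1/p, run RiffleSort and let W be its dislocation bound, rounded up
   to a power of 2. Otherwise take any sequence, and round n up to get W.
2. for w = W, W/2, ..., 1 do
3.     for each key v do
4.         score(v) = pos(v) + |{u : 0 < pos(u) − pos(v) ≤ 2w and u <_E v}|
                             − |{u : 0 < pos(v) − pos(u) ≤ 2w and v <_E u}|
5.     Sort the keys by score, breaking ties arbitrarily
6. Repeatedly output the earliest remaining key of the sequence all of whose
   predecessors in the known partial order have been output
```

The scores are integers between $1$ and $n$, so pass $w$ takes $O(nw)$ time. Lines 1–5 take $O(n\log n+n/p)$ time in total. Line 6 makes the order legal. It takes $O(n\log n+m)$ time if the partial order is given by $m$ relations, and it asks no queries.

**Analysis.**

**Lemma 3.2.** *For each fixed gap $i$, the output of* Prepare *has the true prefix at $i$ with probability $1-O(p)$.*

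**Proof:** Name the keys by their true ranks. Put $c=i+\frac12$ and $d(v)=|v-c|$. Except with probability $O(p)$, all dislocations after line 1 are at most $W$. We also require the following event.

> For every $w=1,2,4,\dots$, each key $v$ with $d(v)\le29w$ has fewer than $w/4$ wrong comparisons with the keys $u$ that satisfy $|u-v|\le4w$.

With $h=\lceil w/4\rceil$, the probability that this event fails is at most
$$\sum_w58w\binom{8w}{h}p^h\ \le\ \sum_w58w\,(32ep)^{\lceil w/4\rceil}\ =\ O(p).$$
Assume that both events hold. The rest of the proof is deterministic. We show the following invariant for $w=W,\dots,1,\frac12$, where "before pass $\frac12$" means after the last pass.

> Before pass $w$, every key with $d(v)\le50w$ has dislocation at most $w$.

It holds for $w=W$. Suppose that it holds down to $w$. Call a key *near* if $d(v)\le50w$, and *far* otherwise.

We first locate the far keys. In any pass $w'$, scores differ from positions by at most $2w'$, so no key moves by more than $4w'$. For a far key $v$, let $w'$ be the least of $w,2w,\dots,W$ with $d(v)\le50w'$. If there is none, let $w'=W$. In both cases $w'<d(v)/25$, and $v$ had dislocation at most $w'$ before pass $w'$. Since then it has moved by less than $8w'$. Its dislocation is therefore below $9d(v)/25$. Consequently,

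$$\text{every far key is on its correct side of $c$, at distance more than $32w$ from $c$.}\tag{1}$$

Now let $w\ge1$ and $d(v)\le29w$. The window of $v$ in line 4 lies within distance $32w$ of $c$. By (1), the far keys are outside this window and correctly ordered relative to $v$. By the invariant, the near keys outside the window are correctly ordered relative to $v$ as well. The keys $u$ inside the window satisfy $|u-v|\le4w$. With correct answers the score of $v$ would be its true rank. Hence $|\mathrm{score}(v)-v|<w/4$.

Finally, let $d(v)\le25w$. Then the score of $v$ is within distance $26w$ of $c$. A key $u$ with $d(u)>29w$ has its score on its own side of $c$, at distance more than $26w$. For near keys this follows from $|\mathrm{score}(u)-u|\le3w$, and for far keys from (1). So line 5 orders $u$ and $v$ correctly. A key $u$ with $d(u)\le29w$ can be misordered with $v$ only if $|u-v|<w/2$. The new dislocation of $v$ is thus below $w/2$, which proves the invariant.

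At $w=\frac12$, the near keys are at their true positions, and the far keys are on their correct sides by (1). So the first $i$ keys form the true prefix. This set is closed under known predecessors. Line 6 therefore outputs all of it before any other key. ∎

Apply Lemma 3.2 to each gap of a certificate for the true order. With probability $1-O(s^6p)$, the computed order has the correct value of $\varphi$. We can then run an ordinary algorithm and answer its comparisons from the computed order. This gives the following result.

**Theorem 3.1.** *Suppose that a comparison problem of sensitivity $s$, with $m$ known relations, can be solved in time $T$ using reliable comparisons. Under persistent errors it can be solved with failure probability $O(s^6p)$, using $O(n\log n+n/p)$ comparisons and $O(n\log n+n/p+m+T)$ time.*

For an example, take any nontrivial monotone property of sets of keys, and ask for the key at which the prefixes of the true order first acquire it. Only swaps involving this key can change the answer, so $s\le2$. This covers selection, the bottleneck edge of an optimal bottleneck path or matching, and the $j$-th element of the minimum-weight basis of a matroid.

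For constant $p$, the bound of $O(n\log n)$ comparisons cannot be improved in general. The median needs $\Omega(n\log n)$ noisy comparisons even if they may be repeated [8].

## 4 Sidedness Problems in 2 Dimensions

The sites of a planar move need not form a few intervals, so Kaiser's theorem is no longer available. Instead we count the minimal ways in which errors can change the answer.

**Arrangements and tilings.** The entry $\{i,j,k\}$ determines the order in which each of these three lines meets the other two. Reversing the entry reverses all three orders. The *distance* of two vertices on a common line is the difference of their positions in the sequence of crossings of that line.

We use the standard bijection between tables and rhombus tilings [6, 9]. Fix unit vectors $v_1,\dots,v_n$ pointing into the upper half-plane, in angular order. The vertex $ij$ becomes the rhombus spanned by $v_i$ and $v_j$, translated by the sum of the $v_l$ over all lines $l$ that pass below $ij$. These rhombi tile the polygon $\sum_i[0,1]v_i$, and every edge-to-edge tiling of it by unit rhombi arises in this way.

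Two rhombi share an edge exactly when their vertices are consecutive on a line. The rhombi of one line form a *strip* joining two opposite sides of the polygon. Reversing a single entry is a *flip*, which retiles the hexagon formed by its three sites. By a theorem of Kenyon [15], any two such rhombus tilings of a simple polygon are connected by flips inside that polygon.

For a set $R$ of lines, a *cell* of $R$ is a maximal edge-connected set of rhombi that belong to no strip of $R$.

**Lemma 4.1.** *Every cell is a simple polygon, and the rhombi that a strip has in a cell are consecutive on that strip.*

**Proof:** Let $F$ be a cell. Every strip of $R$ reaches the outer face, and every other cell shares an edge with such a strip. So both $F$ and its complement, including the outer face, are connected in the dual graph of the tiling. By planar duality, the boundary of $F$ is a simple cycle.

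All vertices in $F$ lie on the same side of each line of $R$. Two lines cross only once. Hence no line can cross a line of $R$ between two of its vertices in $F$, and all its vertices between these two belong to $F$. ∎

All tilings of a cell use the same vertices $ij$, since each vertex occurs exactly once in the full tiling. Thus any retiling of a cell is reached by a path whose sites belong to that cell.

**Lemma 4.2.** *Let $t\ge1$. At any table, at most $75s^4t^3$ sensitive moves of size at most $t$ can have pairwise disjoint sites. There is also an absolute constant $\kappa$ such that, at any table, at most $\kappa^w$ connected moves of size $w$ have a given vertex as a site.*

**Proof:** Let $D$ be a connected move of size $w$ at $x$. If $\{i,j,k\}\in D$, then $ij$ and $ik$ exchange their order on line $i$. Every vertex between them exchanges its order with at least one of the two, and is therefore a site of $D$. It follows that the sites of $D$ form an edge-connected set of at most $3w$ rhombi.

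We first prove the second claim. Such a set is traced by a walk of length $6w$ from the given vertex, so there are at most $4^{6w}$ choices for it. For each site and each of its two lines, record how many later vertices on that line exchange their order with it. These are at most $6w$ nonnegative integers with sum $3w$, which leaves at most $2^{9w}$ choices. For all other vertices the corresponding numbers are zero. These numbers are the inversion tables of the new crossing orders, so they determine $D$. We can take $\kappa=2^{21}$.

For the first claim we construct paths that stay close to their moves. We may assume that $t$ is an integer. Let $I$ be the set of lines occurring in the connected move $D$. By connectedness, $|I|\le w+2$. All sites of $D$ lie in one cell $F$ of the lines outside $I$. A rhombus that is not a site keeps its position, so $x\oplus D$ is a retiling of $F$. It is reached by a path with sites in $F$. On each line of $I$, the cell contains at most $w+1$ vertices; they are consecutive, and one of them is a site of $D$. So every site of the path is at distance at most $w$, along a line, from a site of $D$.

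Now let $D$ be any move of size at most $t$. Apply its components one after another, each by a path as above. When a component of size $w$ is applied, at most $t-w$ entries differ from $x$. These change the distance of two vertices $ij$ and $ik$ by at most $t-w$. Indeed, a vertex $il$ can enter or leave the interval between them only if $\{i,j,l\}$ or $\{i,k,l\}$ has been reversed. Call two vertices *close* if, in $x$, they are at distance at most $t$ on a common line. We have found a path from $x$ to $x\oplus D$ all of whose sites are close to sites of $D$.

Each vertex is close to at most $4t+1\le5t$ vertices, including itself. So at most $3t(5t)^2=75t^3$ vertices can be reached from the sites of $D$ in two such steps. In a family of $m$ moves with disjoint sites, the path of one move therefore shares sites with at most $75t^3$ of the paths, including itself. Greedy selection gives at least $m/(75t^3)$ paths with pairwise disjoint sites. If the moves are sensitive, Lemma 2.2 bounds this number by $s^4$. ∎

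**The algorithm.** Algorithm Nearest reads all answers, chooses a table $\hat x\in\mathcal T$ that disagrees with as few of them as possible, and outputs $\varphi(\hat x)$. This is the planar counterpart of the maximum likelihood rule of [3].

**Theorem 4.1.** *For every sidedness problem of sensitivity $s$,* Nearest *fails with probability $O(s^{20}p)$.*

**Proof:** Let $x$ be the true table. Call a move *bad* if at least half of its queries are answered wrongly. Every component of the move from $x$ to $\hat x$ is bad. Otherwise, undoing it would give a legal table that is closer to the answers, by Lemma 2.1.

Call a collection of connected moves at $x$, with pairwise disjoint sites, *critical* if applying all of them changes the value, but applying any proper subcollection does not. If Nearest fails, some critical collection consists entirely of bad moves. We bound the probability of this by a union bound.

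Consider a critical collection with $j$ members and total size $w$. At the table obtained by applying all its members, each member is a sensitive move. At least $j/2$ of them have size at most $2w/j$. Lemma 4.2 gives $j/2\le75s^4(2w/j)^3$, that is,
$$w\ \le\ 1200\,s^4\,(w/j)^4.\tag{2}$$

For each table $x'$, fix a maximal family of sensitive moves at $x'$ that have size at most $w$ and pairwise disjoint sites. Let $H(x')$ be the set of their sites. By Lemma 4.2, $|H(x')|\le225s^4w^4$. By maximality, every sensitive move of size at most $w$ at $x'$ has a site in $H(x')$.

We now list the members of the critical collection one at a time. Suppose that a proper subcollection has been listed, and let $x'$ result from applying it. Then $\varphi(x')=\varphi(x)$, so the union of the remaining members is a sensitive move at $x'$. Hence some remaining member has a site in $H(x')$. List that member next. If its size is $w_a$, there are at most $225s^4w^4\kappa^{w_a}$ choices for it.

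Fix the sequence of sizes $w_1,\dots,w_j$ in this listing, and put $h=\sum_a\lceil w_a/2\rceil$. Then $j\le h$ and $w\le2h$. If (2) fails, no critical collection has these sizes. Otherwise, using $(w/j)^j\le e^w$, their number is at most
$$(225s^4w^4)^j\kappa^w\ \le\ (225\cdot1200^4s^{20})^j\,(w/j)^{16j}\,\kappa^w\ \le\ (Cs^{20})^h$$
for an absolute constant $C$.

The members of a collection contain disjoint sets of queries. So all of them are bad with probability at most
$$\prod_a2^{w_a}p^{\lceil w_a/2\rceil}\le(4p)^h.$$
At most $4^h$ sequences of sizes have a given value of $h$. The failure probability is therefore at most $\sum_{h\ge1}(16Cs^{20}p)^h$. This is $O(s^{20}p)$ if $16Cs^{20}p\le1/2$, and otherwise the theorem is trivial. ∎

Theorems 2.1, 3.1 and 4.1 together prove Theorem 1.1.

**Linear programming.** We check the criterion on the geometric problem of [16]. Each line is labeled as a floor or a ceiling, and its slope has a known nonzero sign. Call the vertex $ij$ *optimal* if it satisfies all constraints and is the lowest point of the wedge defined by constraints $i$ and $j$. The latter condition depends only on the labels, the signs and the slope order, so the definition extends to pseudolines. Any four pseudolines can be replaced by straight lines with the prescribed slopes and the same table. Hence at most one vertex is optimal. Let $\varphi$ be that vertex, or "none".

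If $ij$ is optimal, only a flip with site $ij$ can change the answer. Its third line must cross $i$ next to $ij$, so there are at most two such flips.

If the answer is "none" and flipping a triple $T$ creates an optimum, that optimum is a site of $T$. All three sites of $T$ then satisfy the constraints outside $T$. So $T$ was infeasible before the flip, since otherwise its own optimum would have been optimal. Flipping any other triple leaves $T$ infeasible, and $T$ is the only sensitive entry. Thus $s\le2$.

## 5 Tolerant Problems Need Few Reliable Queries

We now assume that the oracle makes no errors, and show that small sensitivity forces small query complexity. In this section we count queries only.

**Theorem 5.1.** *Every comparison problem of sensitivity $s$ can be solved deterministically with $O(n\log(s+1))$ reliable comparisons.*

The proof combines the classical conversion of certificates into decision trees [2] with balanced spending, as used for priced information [4].

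**Proof:** Put $k=2s^6$. We maintain a partition of the keys into *blocks* that occupy known intervals of the true order $x$. A block of $b$ keys can be split at its median with $O(b)$ comparisons [1]. Call a legal order *consistent* if it has the same blocks in the same intervals.

```
SplitWithCoins
1. Halve all blocks until none has more than ⌈n/k²⌉ keys
2. while two consistent orders x1, x2 have different values do
3.     Take certificates K1, K2 for x1, x2 with at most k gaps each
4.     Put one coin on each block with a gap of K1 ∪ K2 in its interior
5.     Split each block that has as many coins as keys, and discard its coins
6. Output the common value of the consistent orders
```

Line 1 costs $O(n\log k)$ comparisons. All later comparisons are paid for by coins, at a constant rate.

Fix a certificate $K$ for $x$ with at most $k$ gaps. We claim that each round puts a coin on a block with a gap of $K$ in its interior. We may assume $\varphi(x_1)\neq\varphi(x)$. Suppose that no block has interior gaps from both $K$ and $K_1$. Order the blocks with an interior gap of $K$ as in $x$, and all other blocks as in $x_1$. The resulting order is legal. It has the prefixes of $x$ at $K$ and those of $x_1$ at $K_1$. So its value equals both $\varphi(x)$ and $\varphi(x_1)$, a contradiction.

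After line 1, the blocks that contain a fixed gap in their interior form a chain. The first has at most $2n/k^2$ keys, and each has at most $2/3$ as many as its predecessor. Together they receive at most $6n/k^2$ coins. By the claim there are at most $6n/k$ rounds. Each round uses at most $2k$ coins, for a total of at most $12n$. ∎

The bound is tight. Dividing the keys by rank into $s+1$ groups of nearly equal size has sensitivity $s$, and needs $\Omega(n\log(s+1))$ comparisons by counting the answers.

**Theorem 5.2.** *Every sidedness problem of sensitivity $s$ can be solved without error using an expected $O(s^{14}n\log^3n)$ reliable tests.*

**Proof:** Put the lines in random order. For $0\le j\le L=\lceil\log_2(n+1)\rceil$, let $R_j$ consist of the first $\min\{n,2^j-1\}$ lines. The cells of $R_j$ in the true tiling $x$ are the cells of *level* $j$. Distinguishing cells of different levels, we obtain a tree under inclusion. Its root is the whole polygon, and level $L$ is empty.

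We maintain a set of disjoint *open* cells, and we know the tiling outside them. Initially only the root is open. The *consistent* tables are obtained by tiling each open cell arbitrarily.

To *refine* an open cell of level $j$, take each line of $R_{j+1}\setminus R_j$ and sort its vertices in the cell by sidedness tests. By Lemma 4.1, its strip passes through the cell in one piece, starting at a known boundary edge. So the sorted order determines the positions of these rhombi. The rest of the cell falls into cells of level $j+1$, which become open in its place.

A fixed run of $t$ consecutive crossings on a line avoids $R_j$ with probability at most $e^{-t|R_j|/n}$. By a union bound, with probability $1-O(n^{-3})$, every line has $O(2^{-j}n\log n)$ vertices in every cell of level $j$, for all $j$. A refinement handles at most $2^j$ lines, so it then costs $O(n\log^2n)$ tests. We never repeat a test, so the exceptional event adds only $O(1)$ to the expected cost.

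Next, every consistent table $x'$ has a *cell certificate*: a set of at most $s^5$ open cells such that all consistent tables agreeing with $x'$ on them have the value $\varphi(x')$. We follow Nisan's argument [17]. Call a set of open cells *sensitive* if some retiling of them changes the value of $x'$. Let $S$ be a minimal sensitive set. Among its retilings that change the value, take one with the least total flip distance from $x'$, measured inside the cells. It differs from $x'$ in every cell of $S$, and one flip toward $x'$ in any of these cells restores the value. So $|S|\le s$. By Lemma 2.2, a maximal family of disjoint minimal sensitive sets has at most $s^4$ members. Their union meets every sensitive set, and is the required certificate.

The algorithm proceeds in rounds. If all consistent tables have the same value, it outputs that value. Otherwise it takes two consistent tables with different values, and refines the at most $2s^5$ cells of their certificates.

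It remains to bound the number $r$ of rounds. In each round, one of the two tables has a value other than $\varphi(x)$. Copying its tiling of its certificate cells into $x$ changes the value of $x$. Thus each round gives a path from $x$ to another value whose sites lie in the cells refined in that round.

Say that two rounds *conflict* if a cell refined in one is an ancestor of a cell refined in the other. A cell has fewer than $L$ ancestors, and each is refined only once. So there are at most $2s^5Lr$ conflicting pairs. By Turán's theorem, at least $r/(4s^5L+1)$ rounds are pairwise free of conflict. Their paths have disjoint sites, and Lemma 2.2 gives
$$r\le s^4(4s^5L+1).$$
The algorithm therefore makes $O(s^{14}\log n)$ refinements. ∎

Combining these theorems with Theorem 2.1 gives our last result.

**Corollary 5.1.** *For problems as defined in Section 1, every tolerant family of comparison problems can be solved with $O(n)$ reliable comparisons, and every tolerant family of sidedness problems with an expected $O(n\log^3n)$ reliable tests. The constants here depend on the family.*
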